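\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}

\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}
\def\ind{\mathbf{1}}
\def\d{\,\mathsf{d}}

\title{Real-time Bidding Among Competing Contract Holders in First and Second Price Auctions -- Stability and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study demand side platforms (DSPs) which bid against one another, each seeking to fulfill its contracts at minimum cost. An item counts towards a contract with a weight, such as a click probability. The model is a fluid one with complete information, divisible ties, no overbidding, and an adequate outside supply described by smooth, strictly $2$-concave curves. We determine exactly which weights keep the market stable when the DSPs adjust their ``pseudo-bids'' by feedback control and individual auctions clear faster than the controllers move. Second price markets are stable for all weights. In first price markets, suppose that each positive weight is a contract factor times an item factor, as it is for ordinary impression contracts. Then, for almost all quotas, the equilibrium pseudo-bids are unique, globally stable, and found by an ascending clock. For every other weight matrix there are owners, supply curves, and an open set of quotas with an unstable equilibrium. With linear supply curves, equilibria can be computed in polynomial time in both of the stable cases. The general first price problem is PPAD-complete, even with two DSPs and two arbitrarily close positive weights. This reverses the ranking of the two auctions that is known for budget pacing.
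\end{abstract}

\section{Introduction}
Most advertisers do not take part in real-time auctions themselves. They hire a demand side platform (DSP), often under a contract which obliges the DSP to deliver a fixed number of impressions, of agreed types, before a deadline. The DSP keeps whatever it does not spend, so it wants to meet these quotas as cheaply as possible.

Kinnear, Mazumdar and Marbach \cite{kmm} solve this problem for one DSP facing given supply curves. They show that the optimal policy is described by one dual variable per contract, its \textit{pseudo-bid}. In a second price auction the DSP bids the largest relevant pseudo-bid. In a first price auction it first shades that number according to the supply curve. Both problems are convex when the curves are $2$-concave, and in their experiments the two solutions perform almost identically.

Much of the competition summarized by a supply curve, however, comes from other DSPs, which have contracts of their own and must react when they are outbid. In this paper we ask what happens when they all bid optimally. Does the market have a single outcome, do the DSPs' controllers find it, and are the two auctions still alike?

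The answers turn on one effect. In a first price auction, a DSP cannot shade its bid below what a rival is willing to pay. A more aggressive rival therefore forces the winner to bid more, and the winner takes \textit{more} items from the rest of the market. When all impressions count equally, this influence runs only from lower pseudo-bids to higher ones, and the market settles from the bottom up. When contracts count clicks or conversions, it can run in cycles.

\paragraph{Related Work}
The closest work is \cite{kmm}, which builds on the static second price model of Tillberg, Marbach and Mazumdar \cite{tmm}. Both concern a single DSP, as does \cite{lobos}, where impressions are weighted by click probabilities.

Equilibria among constrained bidders have mostly been studied for budget and return-on-spend constraints, with each bidder scaling all of its values by one multiplier. For budgets, first price pacing equilibria have unique multipliers and solve a convex program \cite{fppe}, and simple feedback rules approach them \cite{borgs, ak1}. Second price pacing equilibria can be multiple \cite{sppe} and are PPAD-complete \cite{ckk}, although convergence holds under further conditions \cite{ak2}. Nash equilibria in the choice of multipliers are studied in \cite{fkl}. Our DSPs are not restricted to a multiplier, and choose the best bid in each auction. Such shading is combined with budgets in \cite{bkk}, in a symmetric Bayesian model. Paes Leme et al.\ \cite{complex} build bistable and oscillating return-on-spend markets from rings of bidders who set each other's prices. Our unstable markets use this ring motif. We go beyond examples by showing that it can be realized in every non-separable weight matrix, and that all other markets are generically stable. We know of no earlier characterization of this kind.

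Several tools are borrowed. A single first price auction in our model is a Bertrand game, and the price formula we obtain for it is the familiar one \cite{blume, kartik}. Shares at ties are part of the equilibrium, as in \cite{sz, sppe}. Raising a common level and freezing tight sets is a classical method for flows and markets \cite{megiddo, fujishige, dpsv}. There it solves a convex program, whereas here the frozen levels change the supply available to the remaining contracts. Our hardness proof starts from \textsc{Pure-Circuit} \cite{pure} and passes through a variant of the threshold games of \cite{pp}.

\paragraph{Contributions}
We work under Assumptions \ref{ass:W} and \ref{ass:supply}, with the equilibrium notion of Definition \ref{def:eq}. Our main result, Theorem \ref{thm:stable}, is a dichotomy. First price markets with a given weight matrix are globally stable, for all owners and supply curves and almost all quotas, if and only if the weights are separable. This covers the impression contracts of \cite{kmm}, with arbitrary targeting, deadlines, and time-varying supply. Secondly, for linear supply curves, we give a polynomial time algorithm for separable weights and prove PPAD-completeness for weights arbitrarily close to $1$ (Theorem \ref{thm:complexity}). For these curves a lone DSP places \textit{identical} bids in the two auctions, so the difficulty is caused by competition. Finally, we show that equilibrium pseudo-bids always lie between the two solutions of \cite{kmm}, and that with the outside supply held fixed no DSP pays less under first price rules.

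\paragraph{Outline}
Section \ref{sec:game} defines the game, reduces it to finite dimensions, and compares the two auctions. Section \ref{sec:methods} presents the clock, the stability theorem, and the complexity results. Section \ref{sec:conclusion} concludes, and all proofs are collected in the appendix.

\section{The Contract Fulfillment Game}
\label{sec:game}
There are $N$ contracts, $M$ item types, and $D$ DSPs, each holding at least one contract. Contract $i$ has an owner $o(i) \in [D]$ and a quota $C_i > 0$. An item of type $j$ contributes the \textit{weight} $v_{ij} \ge 0$ towards this quota. The pairs with $v_{ij} > 0$ form a bipartite graph $\G$, which we assume has no isolated vertices, and $\B_j = \{i : v_{ij} > 0\}$. For a vector $C$ and a set $S$ we write $C(S) = \sum_{i \in S} C_i$.

\begin{definition}[Separable Weights]
The weights are \textit{separable} if there are positive numbers $a_i, b_j$ with $v_{ij} = a_i b_j$ for every $(i,j) \in \G$.
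\end{definition}

Separability places no restriction on $\G$. The contracts of \cite{kmm} have \textit{unit weights}, meaning that $v_{ij} = 1$ on $\G$.

\begin{remark}[Deadlines]
We cut the horizon at every contract start time and deadline, and regard items arriving in different periods as different types. Type $j$ is then on sale during a compact interval $I_j$ of positive length, and all time constraints are recorded in $\G$.
\end{remark}

\subsection{Outside Supply and Cost Functions}
Let $W_j(x,t)$ be the rate, at time $t$, of type $j$ items whose floor price and bids from outside the $D$ DSPs are all at most $x$. We often suppress $j$ and $t$.

\begin{assumption}[Supply Rate Curves]
\label{ass:W}
Each $W_j$ is continuous on $\R_+ \times I_j$, and $W_j(0,t) = 0$. On $x > 0$ it is differentiable and strictly increasing in $x$, and it is strictly $2$-concave, meaning that $1/W_j(\cdot,t)$ is strictly convex.
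\end{assumption}

\begin{assumption}[Adequate Supply]
\label{ass:supply}
There are a bid $\bar x$ and amounts $\bar r_{ij} \ge 0$ such that $\sum_i \bar r_{ij} \le \int_{I_j} W_j(\bar x,t) \d t$ for all $j$, and $\sum_j v_{ij} \bar r_{ij} > C_i$ for all $i$. We call such quotas \textit{adequate}.
\end{assumption}

Strict $2$-concavity and adequate supply are the conditions used in \cite{kmm}. Unlike that paper, we also require that the curves be differentiable, never become flat, and offer no free items. Adequate quotas form an open set, which contains all positive quotas when the curves are unbounded.

Suppose that the highest bid of a DSP's rivals is $m$. By winning against them with a bid $x \ge m$, it obtains items at rate $W(x)$ and pays at rate
\begin{equation*}
f^{1st}(x,m) = xW(x) \qquad \text{or} \qquad f^{2nd}(x,m) = mW(m) + \int_m^x u \d W(u).
\end{equation*}
In both cases $mW(x) \le f(x,m) \le xW(x)$. The next lemma records standard facts about best bids. The function $\beta$ is denoted $g^{-1}$ in \cite{kmm}.

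\begin{lemma}[Shaded Bids]
\label{lem:beta}
For $\mu \ge 0$, the function $(\mu - x)W_j(x,t)$ has a unique maximizer $\beta_j(\mu,t) \le \mu$ over $x \ge 0$. This maximizer is continuous in $(\mu,t)$ and strictly increasing in $\mu$, and it tends to infinity with $\mu$, uniformly in $t$. The unique maximizer of $\mu W(x) - f(x,m)$ over $x \ge m$ is $\max\{m, \beta(\mu)\}$ in a first price auction and $\max\{m,\mu\}$ in a second price auction.
\end{lemma}

We call a market \textit{linear} if $W_j(x,t) = \lambda_j x$ and $|I_j| = 1$ for all $j$. In that case $\beta_j(\mu,t) = \mu/2$.

\subsection{Equilibrium Definition}
An \textit{outcome} consists of bounded measurable bids $x_{dj}(t) \ge 0$ and measurable shares $\gamma_{ij}(t) \ge 0$ with $\sum_i \gamma_{ij}(t) = 1$. A share $\gamma_{ij}(t)$ may be positive only if DSP $o(i)$ places the top bid $p_j(t) = \max_d x_{dj}(t)$. Contract $i$ then receives
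\[
y_i = \sum_j v_{ij} \int_{I_j} \gamma_{ij}(t) W_j(p_j(t),t) \d t.
\]
Let $m_{dj}(t)$ be the highest bid among the rivals of DSP $d$, or $0$ if there are none. A \textit{plan} for $d$ chooses at each $(j,t)$, measurably and possibly at random, either to abstain or to win with a bid $x \ge m_{dj}(t)$ on behalf of one of its contracts. Bids in a plan are bounded. The DSP's own part in the outcome is the plan which bids $p_j(t)$ for contract $i$ with probability $\gamma_{ij}(t)$. Its best response problem is
\begin{equation}
\label{eqn:br}
\underset{\text{plans of } d}{\text{minimize}} \quad \text{expected cost} \qquad \text{subject to} \quad y_i \ge C_i \ \text{ whenever } o(i) = d. \tag{$BR_d$}
\end{equation}
For $D = 1$ and unit weights this is the problem of \cite{kmm}. Problem \eqref{eqn:br} has Lagrange multipliers $\rho_i \ge 0$, the \textit{pseudo-bids}. They give DSP $d$ the value
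\[
\mu_{dj} = \max\{v_{ij}\rho_i : o(i) = d\}
\]
for an item of type $j$.

\begin{definition}[Equilibrium]
\label{def:eq}
An equilibrium is an outcome in which every DSP's plan solves \eqref{eqn:br}, together with multipliers $\rho$ for these problems such that $x_{dj}(t) \le \mu_{dj}$ throughout.
\end{definition}

This is Nash equilibrium with the usual refinement that nobody bids above their value.

\subsection{Pseudo-Bids in Equilibrium}
Given $\rho \in \R_+^N$, let $\mu_j \ge \nu_j$ be the two largest of $\mu_{1j}, \ldots, \mu_{Dj}$, with $\nu_j = 0$ if $D = 1$. Define
\begin{equation}
\label{eqn:price}
p_j(\rho,t) = \begin{cases} \mu_j & \text{second price,} \\ \max\{\beta_j(\mu_j,t),\ \nu_j\} & \text{first price,} \end{cases}
\qquad s_j(\rho) = \int_{I_j} W_j(p_j(\rho,t),t) \d t.
\end{equation}
The supply $s_j$ is continuous and non-decreasing in $\rho$, and depends only on the coordinates in $\B_j$. Let $Y(\rho)$ be the set of delivery vectors $y_i = \sum_j v_{ij} r_{ij}$ for which
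\begin{equation}
\label{eqn:alloc}
r \ge 0, \qquad \sum_i r_{ij} = s_j(\rho), \qquad r_{ij} > 0 \implies v_{ij}\rho_i = \mu_j.
\end{equation}
Note that $\rho_i = 0$ forces $y_i = 0$, since $s_j(\rho) = 0$ when $\mu_j = 0$.

\begin{proposition}[Finite Equilibrium Conditions]
\label{prop:finite}
In either auction, $\rho$ is the pseudo-bid vector of an equilibrium if and only if $C \in Y(\rho)$. The top bid is then $p_j(\rho,t)$ for almost every $t$. At least one such $\rho$ exists, and all of them are strictly positive.
\end{proposition}

From here on we also refer to $\rho$ itself as an equilibrium. Uniqueness always refers to $\rho$, and hence to the top bids, and not to the shares.

\begin{remark}[Ties]
The exchange need not know the shares. Fix an equilibrium and let $\Gamma_d$ be the total share of DSP $d$ in an auction. If $\Gamma_d > 0$, let it bid $p + \epsilon U_d^{1/\Gamma_d}$, where the $U_d$ are independent and uniform on $[0,1]$. It is then the highest DSP with probability $\Gamma_d$, so all quotas are still met. Costs converge as $\epsilon \to 0$, and no deviation has become cheaper, because no bid has fallen. This gives approximate Nash equilibria under any tie-breaking rule.
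\end{remark}

\begin{example}[Limit Pricing]
\label{ex:limit}
Take a linear first price market with unit weights and slopes. Contract $1$ accepts types $1$ and $2$, contract $2$ accepts types $2$ and $3$, and their owners differ. When $\rho_2 < \rho_1 < 2\rho_2$, the top bid on type $2$ is $\rho_2$, and
\[
y_1 = \rho_1/2 + \rho_2, \qquad y_2 = \rho_2/2.
\]
Raising $\rho_2$ \textit{increases} the rival's deliveries. The map $\rho \mapsto y$ is not a gradient and violates gross substitutes, so the two standard arguments for uniqueness and stability do not apply. If type $1$ is deleted and $C = (1, 1/2)$, then every $\rho \in [1,2] \times \{1\}$ is an equilibrium. Uniqueness can therefore fail at exceptional quotas.
\end{example}

\subsection{Comparing First and Second Price Equilibria}
Let $\rho^{1st}$ and $\rho^{2nd}$ denote the pseudo-bids, in the two auctions, of a single DSP which holds all $N$ contracts.

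\begin{proposition}[Comparison]
\label{prop:compare}
For any weights, and the same outside curves in both auctions, the following hold.
\begin{enumerate}
\item[(a)] The vectors $\rho^{1st}$ and $\rho^{2nd}$ are unique. For any owners, $\rho^{2nd}$ is the only second price equilibrium.
\item[(b)] Every first price equilibrium satisfies $\rho^{2nd} \le \rho \le \rho^{1st}$.
\item[(c)] Each DSP spends at least as much in any first price equilibrium as in any second price equilibrium.
\item[(d)] Suppose that for every contract some other DSP holds a contract with the same weights, whatever its quota. Then $\rho^{2nd}$ is the only first price equilibrium, and the top bids are the same in both auctions.
\end{enumerate}
\end{proposition}

On experimental grounds, \cite{kmm} recommends bidding in a first price auction as though it were a second price auction. Part (d) shows that this is exactly right under head-to-head competition. We can also measure, in linear markets, what is gained by pooling all contracts at one DSP.

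\begin{proposition}[Gains from Aggregation]
\label{prop:aggregate}
In a linear market, total equilibrium spending is at most $9/8$ times the minimum cost of a single DSP holding all contracts in the first price case, and at most twice that cost in the second price case. Both factors are attained.
\end{proposition}

\section{Stability and Computational Methods}
\label{sec:methods}

\subsection{An Ascending Clock}
A market with separable weights is equivalent to one with unit weights. The equivalence replaces $\rho_i$, $C_i$, $r_{ij}$ and $W_j(x,t)$ by
\begin{equation}
\label{eqn:rescale}
a_i\rho_i, \qquad C_i/a_i, \qquad b_j r_{ij}, \qquad b_j W_j(b_j x,t),
\end{equation}
and it preserves both assumptions and the conditions \eqref{eqn:alloc}. We therefore describe the algorithm for unit weights. All pseudo-bids rise together, and a set of contracts stops once it can be fulfilled from types that no other rising contract wants.

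\begin{algorithm}[Ascending Clock]
\label{alg:clock}
Set $q_0 = 0$ and $U_1 = [N]$. For $k = 1, 2, \ldots$, while $U_k \ne \emptyset$:
\begin{enumerate}
\item For $q \ge q_{k-1}$, let $\rho^k(q)$ equal $q$ on $U_k$, and $q_l$ on $S_l$ for each $l < k$.
\item For $S \subseteq U_k$, define its \textit{captive types} and its \textit{shortfall} by
\[
E_k(S) = \{j : \emptyset \ne \B_j \cap U_k \subseteq S\}, \qquad \sigma_k(S,q) = C(S) - \sum_{j \in E_k(S)} s_j(\rho^k(q)).
\]
\item Let $q_k$ be the least $q \ge q_{k-1}$ at which a nonempty set has zero shortfall, and let $S_k$ be the largest such set. Put $U_{k+1} = U_k \setminus S_k$.
\end{enumerate}
Return the vector $\rho^\star$ which equals $q_k$ on each $S_k$.
\end{algorithm}

\begin{proposition}[Correctness]
\label{prop:clock}
For unit weights and all adequate quotas, Algorithm \ref{alg:clock} is well defined, $0 < q_1 < q_2 < \cdots$, and $\rho^\star$ is an equilibrium.
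\end{proposition}

\subsection{Feedback Control}
In practice nobody runs a clock, and DSPs correct their bids by feedback \cite{zhang}. Suppose that the contracts recur, and that each pseudo-bid is moved in proportion to its own contract's shortfall. Suppose also that individual auctions settle at the bids \eqref{eqn:price} faster than the pseudo-bids move. On the slow time scale $\tau$, and for gains $\kappa_i > 0$, this gives
\begin{equation}
\label{eqn:dyn}
\dot\rho_i(\tau) = \kappa_i \bigl(C_i - y_i(\tau)\bigr), \qquad y(\tau) \in Y(\rho(\tau)). \tag{$F$}
\end{equation}
A \textit{trajectory} is a locally absolutely continuous path in $\R_+^N$ which satisfies \eqref{eqn:dyn} for almost every $\tau \ge 0$. Ties may be divided in any way. The map $Y$ is upper semicontinuous with nonempty compact convex values, and $\dot\rho_i \le \kappa_i C_i$ with equality when $\rho_i = 0$. Trajectories therefore exist for all time from every starting point \cite[Ch.~2]{aubin}. The constant trajectories are exactly the equilibria.

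An equilibrium is \textit{unstable} if trajectories starting arbitrarily close to it leave some fixed neighborhood of it. It is \textit{globally stable} if, for all gains, it is not unstable and every trajectory converges to it. A globally stable equilibrium is necessarily the only one.

\begin{theorem}[Stability]
\label{thm:stable}
Fix the weights $v$. Under Assumptions \ref{ass:W} and \ref{ass:supply}:
\begin{enumerate}
\item[(a)] The second price equilibrium is always globally stable.
\item[(b)] Suppose that $v$ is separable, and fix any owners and supply curves. For Lebesgue almost every adequate $C$, the first price equilibrium is unique and globally stable. This holds for every adequate $C$ if each contract accepts some type that no other contract accepts.
\item[(c)] Suppose that $v$ is not separable, and fix any gains. There are owners, curves $W_j(x,t) = \lambda_j x^{\eta_j}$, and a nonempty open set of quotas for which the first price market has an unstable equilibrium, and hence no globally stable one.
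\end{enumerate}
\end{theorem}

\begin{example}[Two Specialists]
Take a linear market with two DSPs, two contracts, two types, and unit slopes. Let $v_{11} = v_{22} = 3/2$, $v_{12} = v_{21} = 1$ and $C = (3/2, 3/2)$. Near $\rho = (1,1)$, each contract wins its preferred type at a first price bid set by the other, so $y = \frac32(\rho_2, \rho_1)$. Thus $(1,1)$ is an equilibrium and a saddle point of \eqref{eqn:dyn}. The vector $(20/17, 40/51)$ and its mirror image are also equilibria.
\end{example}

\subsection{The Complexity of Equilibrium}
We now consider linear markets with rational data. Call $\rho$ an $\epsilon$-\textit{equilibrium} if some $y \in Y(\rho)$ has $|y_i - C_i| \le \epsilon C_i$ for all $i$.

\begin{theorem}[Complexity]
\label{thm:complexity}
In linear markets:
\begin{enumerate}
\item[(a)] An exact equilibrium can be computed in polynomial time for second price auctions with any weights, and for first price auctions with separable weights.
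\item[(b)] Computing an exact first price equilibrium for general weights is PPAD-complete.
\item[(c)] There is an absolute constant $c > 0$ such that, for every fixed rational $\delta \in (0, 1/4]$, computing a first price $c\delta$-equilibrium is PPAD-hard. This holds even if $D = 2$, every positive weight is $1$ or $1 + \delta$, and every type is accepted by at most two contracts.
\end{enumerate}
\end{theorem}

\section{Conclusions}
\label{sec:conclusion}
Competition separates two auctions which look much alike to a single contract holder. Under second price rules, rival DSPs reproduce the pooled optimum, and feedback control finds it. Under first price rules, losing bids affect how much the winners buy. For separable weights this effect is harmless at almost all quotas. For any other weights it can destabilize the market, and arbitrarily small departures from unit weights suffice for PPAD-hardness.

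These conclusions concern a fluid model in which outside bidders do not react and individual auctions clear quickly. We have not obtained a rate of convergence, nor treated DSPs which learn their shading and their pseudo-bids on the same time scale.

\appendix
\section{Proofs}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
\textit{Multipliers.} Plans can be mixed, so the pairs of cost and deliveries attainable by a DSP form a convex set. Bidding $\max\{\bar x, m_{dj}\}$ gives a strictly feasible plan, by Assumption \ref{ass:supply}. By the Lagrange multiplier theorem, a feasible plan is optimal if and only if it maximizes $\sum_{o(i)=d} \rho_i y_i - \text{cost}$ for some $\rho \ge 0$ with $\rho_i(y_i - C_i) = 0$. Lemma \ref{lem:beta} provides a bounded measurable pointwise maximizer. The maximization condition is therefore equivalent to requiring, for every $j$ and almost every $t$, that
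\begin{equation}
\label{eqn:support}
\sum_{o(i) = d} \gamma_{ij} \bigl[v_{ij}\rho_i W(p_j) - f(p_j,m_{dj})\bigr] = \max\Bigl\{0,\ \max_{x \ge m_{dj}} \bigl[\mu_{dj} W(x) - f(x,m_{dj})\bigr]\Bigr\}.
\end{equation}

\textit{Necessity.} Fix an equilibrium and a pair $(j,t)$ at which \eqref{eqn:support} holds for all $d$. Nobody overbids, so $p_j \le \mu_j$. If $\mu_j = 0$, then $p_j = 0 = p_j(\rho,t)$ and nothing is won. Otherwise $p_j > 0$, since at $p_j = 0$ a DSP of value $\mu_j$ would have a zero left side and a positive right side.

Let $\Gamma_d$ be the total share of $d$, and put $A_d = \mu_{dj} W(p_j) - f(p_j,m_{dj})$. The left side of \eqref{eqn:support} is at most $\Gamma_d A_d$, and the right side is at least $\max\{0, A_d\}$. It follows that $d$ allocates only to contracts with $v_{ij}\rho_i = \mu_{dj}$. It also follows that $\Gamma_d = 1$ whenever $\mu_{dj} > p_j$, because then $A_d > 0$. At most one DSP can have $\Gamma_d = 1$, so $\nu_j \le p_j$.

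Only DSPs of value $\mu_j$ have positive shares. This was just shown when $p_j < \mu_j$, and when $p_j = \mu_j$ it holds because nobody overbids. If $\nu_j = \mu_j$, then $p_j = \mu_j = p_j(\rho,t)$. If $\nu_j < \mu_j$, the top DSP takes everything and faces a rival bid $m \le \nu_j$. By Lemma \ref{lem:beta} it bids $\mu_j$ in a second price auction and $\max\{m, \beta(\mu_j)\}$ in a first price auction. As $m \le \nu_j \le p_j$, the latter equals $\max\{\nu_j, \beta(\mu_j)\}$.

Thus $r_{ij} = \int_{I_j} \gamma_{ij} W_j(p_j) \d t$ satisfies \eqref{eqn:alloc}. Since $y_i \ge C_i > 0$ we have $\rho_i > 0$, and hence $y_i = C_i$.

\textit{Sufficiency.} Let $r$ witness $C \in Y(\rho)$. Then $\rho > 0$ and every $s_j(\rho) > 0$. Put $x_{dj}(t) = \min\{\mu_{dj}, p_j(\rho,t)\}$ and $\gamma_{ij} = r_{ij}/s_j(\rho)$. A DSP with the strictly highest value faces $m_{dj} = \nu_j$, takes everything, and bids the maximizer of Lemma \ref{lem:beta}, with non-negative surplus. Any other DSP faces $m_{dj} \ge \mu_{dj}$, and wins only if $p_j = m_{dj} = \mu_{dj}$. For such a DSP both sides of \eqref{eqn:support} vanish.

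\textit{Existence.} Let $\bar s_j = \sum_i \bar r_{ij}$ and $c = \min_i (\sum_j v_{ij}\bar r_{ij} - C_i) > 0$. By Lemma \ref{lem:beta} there is a $\bar\mu$ such that $\mu_j \ge \bar\mu$ implies $s_j(\rho) \ge \bar s_j$. Choose $R > \bar\mu \sum_j \bar s_j / c$, and let $R' = \max_j s_j(R\ind)$. On the box $[0,R]^N \times [0,R']^{\G}$ consider the continuous map
\begin{equation}
\label{eqn:map}
\rho_i \mapsto \min\Bigl\{R,\ \Bigl(\rho_i + C_i - \sum_j v_{ij} r_{ij}\Bigr)^+\Bigr\}, \qquad r_{ij} \mapsto (r_{ij} + v_{ij}\rho_i - \vartheta_j)^+.
\end{equation}
Here $\vartheta_j = \max_{1 \le k \le |\B_j|} (Z_{jk} - s_j(\rho))/k$, where $Z_{jk}$ is the sum of the $k$ largest numbers $r_{ij} + v_{ij}\rho_i$, $i \in \B_j$. This choice makes the new $r_{ij}$ sum to $s_j(\rho)$. The box is therefore mapped into itself, and Brouwer's theorem gives a fixed point.

At any fixed point $v_{ij}\rho_i \le \vartheta_j$, with equality if $r_{ij} > 0$, so \eqref{eqn:alloc} holds. If $y_i > C_i$, then $\rho_i = 0$ and so $y_i = 0$, which is absurd. Hence $y \le C$, and
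\[
\rho \cdot C + c \sum_i \rho_i \le \sum_j \mu_j \bar s_j \le \sum_j \mu_j s_j(\rho) + \bar\mu \sum_j \bar s_j = \rho \cdot y + \bar\mu \sum_j \bar s_j < \rho \cdot C + cR.
\]
Thus every $\rho_i < R$, which forces $y = C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:clock}]
We show by induction that $\sigma_k(S,q_{k-1}) > 0$ for every nonempty $S \subseteq U_k$. For $k = 1$ this shortfall is $C(S)$.

Shortfalls are continuous and non-increasing in $q$. For large $q$ we have $\sigma_k(U_k,q) < 0$, by Assumption \ref{ass:supply} and Lemma \ref{lem:beta}. So $q_k$ exists and exceeds $q_{k-1}$. Every nonempty set has positive shortfall on $[q_{k-1},q_k)$ and non-negative shortfall at $q_k$.

For a fixed set $B$, the indicator of $B \subseteq S$ is supermodular in $S$. Hence $\sigma_k(\cdot,q_k)$ is submodular. Being non-negative, its zero sets are closed under union, so $S_k$ is well defined. For nonempty $S \subseteq U_{k+1}$, the set $E_k(S \cup S_k)$ is the disjoint union of $E_k(S_k)$ and $E_{k+1}(S)$. Therefore
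\[
\sigma_{k+1}(S,q_k) = \sigma_k(S \cup S_k, q_k) > 0
\]
by the maximality of $S_k$. This completes the induction.

The sets $J_k = E_k(S_k)$ partition the types. For $j \in J_k$ we have $\B_j \subseteq S_1 \cup \cdots \cup S_k$. Thus $s_j(\rho^\star) = s_j(\rho^k(q_k))$, and the contracts which may receive $j$ under \eqref{eqn:alloc} are those in $\B_j \cap S_k$. If $J \subseteq J_k$ has the neighbors $S$ in $S_k$, then $J \subseteq E_k(S)$, so the supply of $J$ is at most $C(S)$. By the max-flow min-cut theorem, the whole supply of $J_k$ can be allocated within $S_k$ without exceeding a quota. This supply totals $C(S_k)$, so every quota is met exactly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}(a)]
For $\rho \in \R^N$ put $\mu_j = \max_i (v_{ij}\rho_i)^+$, and define the concave function
\begin{equation}
\label{eqn:Phi}
\Phi(\rho) = \rho \cdot C - \sum_j \int_{I_j} \int_0^{\mu_j} W_j(x,t) \d x \d t.
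\end{equation}
This is the second price dual objective of \cite{kmm}, with weights. Its superdifferential is $C - Y(\rho^+)$. Its maximizers are therefore the equilibria, and by Proposition \ref{prop:compare}(a) the only one is $\rho^{2nd}$. Along a trajectory, $V = \sum_i (\rho_i - \rho_i^{2nd})^2/(2\kappa_i)$ satisfies
\[
\dot V = (\rho - \rho^{2nd}) \cdot (C - y) \le \Phi(\rho) - \Phi(\rho^{2nd}).
\]
The right side is non-positive, and is bounded away from zero on each compact set $\{a \le V \le b\}$ with $a > 0$. Hence $V$ decreases to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}(b)]
The substitution \eqref{eqn:rescale} only changes the gains to $a_i^2\kappa_i$, so we may assume unit weights. Let the clock have $K$ stages. For $S \subseteq S_k$, write $J_k(S) = \{j \in J_k : \B_j \cap S \ne \emptyset\}$, where $J_k = E_k(S_k)$. Call $C$ \textit{regular} if
\begin{equation}
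\label{eqn:regular}
\sum_{j \in J_k(S)} s_j(\rho^\star + \epsilon \ind_S) > C(S) \qquad \text{for all } k,\ \ \emptyset \ne S \subseteq S_k,\ \ \epsilon > 0.
\end{equation}

\textit{Step 1: almost all quotas are regular.} We have $J_k(S) = J_k \setminus E_k(S_k \setminus S)$. At $\epsilon = 0$ the left side of \eqref{eqn:regular} therefore equals
\[
C(S) + \sigma_k(S_k \setminus S, q_k) \ge C(S).
\]
So \eqref{eqn:regular} can fail only if $\sigma_k(S_k \setminus S, q_k) = 0$ and the left side is constant for small $\epsilon \ge 0$. If some $i \in S$ has a type $j$ with $\B_j = \{i\}$, then $j \in J_k(S)$ and its supply increases strictly with $\epsilon$. Thus every adequate $C$ is regular when all contracts have such types.

In general, fix $S_1, \ldots, S_k$ and $S$, for which there are finitely many choices. Let $\mathcal{E}$ be the set of adequate quotas for which the clock begins with $S_1, \ldots, S_k$ and \eqref{eqn:regular} fails at $S$. This is a Borel set, since the levels $q_l$ are successive first zeros of continuous monotone functions, and only rational $\epsilon$ need be tested. Choose $i \in S$, fix all quotas except $C_i$, and consider the values of $C_i$ for which $C \in \mathcal{E}$. For $l < k$, the level $q_l$ is the first zero of $\sigma_l(S_l,\cdot)$. By induction on $l$ it is the same for all these values, and hence so is the path $\rho^k(\cdot)$.

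If $S \ne S_k$, then $q_k$ is the first zero of $\sigma_k(S_k \setminus S,\cdot)$, so it does not depend on $C_i$ either. The equation $\sigma_k(S_k,q_k) = 0$ then determines $C_i$. If $S = S_k$, then the fixed monotone function $q \mapsto \sum_{j \in J_k} s_j(\rho^k(q))$ takes the value $C(S_k)$ on an interval of positive length. There are only countably many such values. In either case $\mathcal{E}$ is null, by Fubini's theorem.

\textit{Step 2: choice of tolerances.} Let $C$ be regular, and let $0 < \epsilon < \min_k (q_k - q_{k-1})$. We choose
\[
\epsilon = \epsilon_K \ge \delta_K \ge \epsilon_{K-1} \ge \cdots \ge \epsilon_1 \ge \delta_1 \ge \epsilon_0 > 0
\]
from left to right. Given $\epsilon_k$, regularity and continuity allow us to take $\delta_k$ so small that
\begin{equation}
\label{eqn:upper}
\sum_{j \in J_k(S)} s_j(\rho^\star + \epsilon_k \ind_S - \delta_k \ind) > C(S) \qquad (\emptyset \ne S \subseteq S_k).
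\end{equation}
All shortfalls in stage $k$ are positive at $q_k - \delta_k$. We can therefore take $\epsilon_{k-1}$ so small that
\begin{equation}
\label{eqn:lower}
\sum_{j \in E_k(S)} s_j\bigl(\rho^k(q_k - \delta_k) + \epsilon_{k-1} \ind\bigr) < C(S) \qquad (\emptyset \ne S \subseteq U_k).
\end{equation}
Let $c > 0$ be the smallest margin in these finitely many inequalities, and let $c' = c / \sum_i \kappa_i^{-1}$. Consider the conditions
\[
(L_k)\colon \ \min_{i \in U_k} \rho_i \ge q_k - \delta_k, \qquad\qquad (H_k)\colon \ \max_{i \in S_k} \rho_i \le q_k + \epsilon_k,
\]
in the order $L_1, H_1, L_2, \ldots, H_K$.

\textit{Step 3: each condition is enforced by those before it.} Along a trajectory, let $\ell(\tau)$ and $h(\tau)$ be the minimum in $(L_k)$ and the maximum in $(H_k)$. Both are locally absolutely continuous. At almost every $\tau$, each coordinate attaining the minimum has derivative $\dot\ell$, because $\rho_i - \ell$ is non-negative and vanishes there. The same applies to $h$.

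Suppose that the conditions before $(L_k)$ hold and that $\ell \le q_k - \delta_k$. Let $S = \{i \in U_k : \rho_i = \ell\}$. If a member of $S$ receives type $j$, then $\ell$ is the largest pseudo-bid in $\B_j$. Hence $\B_j \cap U_k \subseteq S$, that is, $j \in E_k(S)$. By $H_1, \ldots, H_{k-1}$ we also have $\rho \le \rho^k(q_k - \delta_k) + \epsilon_{k-1}\ind$ on $\B_j$. Now \eqref{eqn:lower} gives
\[
\dot\ell \sum_{i \in S} \kappa_i^{-1} = C(S) - y(S) \ge c, \qquad \text{so that} \quad \dot\ell \ge c'.
\]

Next suppose that the conditions before $(H_k)$ hold and that $h \ge q_k + \epsilon_k$. Let $S = \{i \in S_k : \rho_i = h\}$ and $j \in J_k(S)$. A contract in $\B_j \setminus S$ belongs either to $S_k \setminus S$, or to some $S_l$ with $l < k$, where its pseudo-bid is at most $q_l + \epsilon_l < q_k$. In both cases its pseudo-bid is below $h$, so all of type $j$ goes to $S$. By $L_1, \ldots, L_k$ we have $\rho \ge \rho^\star + \epsilon_k\ind_S - \delta_k\ind$ on $\B_j$. Now \eqref{eqn:upper} gives $y(S) \ge C(S) + c$, so that $\dot h \le -c'$.

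\textit{Step 4: conclusion.} Suppose that the predecessors of a condition hold from some time onwards. By Step 3, the condition itself becomes true in finite time, and once true it remains so. The first condition has no predecessors, so every trajectory eventually satisfies all $2K$ of them. By the same induction, a trajectory which satisfies all of them initially does so forever. Together they define a neighborhood of $\rho^\star$ on which $\|\rho - \rho^\star\|_\infty \le \epsilon$. Since $\epsilon$ can be arbitrarily small, $\rho^\star$ is globally stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}(c)]
For a cycle $i_1 j_1 i_2 j_2 \cdots i_n j_n$ of $\G$, define its \textit{ratio} to be $\prod_k v_{i_k j_k}/v_{i_{k+1} j_k}$, with indices modulo $n$. If all ratios were $1$, then factors $a_i, b_j$ defined along a spanning forest would show that $v$ is separable. So take a shortest cycle whose ratio $G$ is not $1$, and orient it so that $G > 1$. It has no chord, since a chord would split it into two shorter cycles whose ratios multiply to $G$.

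We may assume that $\G$ is connected. Other components are independent markets, and with linear curves they can rest at an equilibrium for any quotas.

\textit{Step 1: clusters.} We will partition the vertices of $\G$ into $n$ clusters, and label them with positive numbers $\hat\rho_i$ and $\hat\mu_j$, so that:
\begin{itemize}
\item $v_{ij}\hat\rho_i \le \hat\mu_j$ on every edge, strictly if the edge joins different clusters;
\item each cluster is connected by \textit{tight} edges, meaning those where equality holds.
\end{itemize}
Begin with the clusters $\{i_k, j_k\}$ and the labels
\[
\hat\rho_{i_1} = 1, \qquad \hat\mu_{j_k} = v_{i_k j_k}\hat\rho_{i_k}, \qquad v_{i_{k+1} j_k}\hat\rho_{i_{k+1}} = G^{-1/n}\hat\mu_{j_k}.
\]
These equations are consistent around the cycle. As there are no chords, both properties hold among the vertices placed so far. They continue to hold if the labels of each cluster are multiplied by a factor close to $1$.

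Add the other vertices one at a time, each adjacent to a placed vertex. A new contract gets the label $\min_j \hat\mu_j/v_{ij}$, and a new type gets $\max_i v_{ij}\hat\rho_i$, taken over its placed neighbors. By slightly rescaling the clusters beforehand, we ensure that the extremum is attained in only one cluster. The new vertex joins that cluster, and both properties are preserved.

\textit{Step 2: the market.} Give the contracts of cluster $k$ to DSP $k$. For $u \in \R^n$ near $\ind$, let $\rho_i(u) = u_k\hat\rho_i$ for $i$ in cluster $k$. At $\rho(u)$, a type $j$ in cluster $k$ has $\mu_j = u_k\hat\mu_j > \nu_j$, and may be allocated exactly along its tight edges. Type $j_k$ is also accepted by a rival. After one more small rescaling, its second value $\nu_{j_k} > 0$ is attained by a unique DSP $\pi(k) \ne k$. The map $\pi$ has a cycle $Z$, of length at least $2$.

Let $|I_j| = 1$ and $W_j = \lambda_j x^{\eta_j}$, so that $\beta_j(\mu) = \mu\eta_j/(1 + \eta_j)$. These curves satisfy both assumptions. For $j = j_k$ with $k \in Z$, take $\lambda_j = 1$ and $\eta_j > 0$ so small that $\beta_j(\mu_j) < \nu_j$ at $u = \ind$. For every other type take $\lambda_j = \epsilon$ and $\eta_j$ so large that $\beta_j(\mu_j) > \nu_j$. Define
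\[
F_k(u) = \sum_{j \text{ in cluster } k} \hat\mu_j\, s_j(\rho(u)).
\]
This map is smooth near $\ind$, and its Jacobian there is $P + \epsilon\Delta$. The only nonzero entries of $P$ are $P_{k,\pi(k)} > 0$ for $k \in Z$. The matrix $\Delta$ is diagonal, with $\Delta_{kk} > 0$ for $k \notin Z$.

Let $H$ be diagonal with $H_{kk} = \sum_{o(i) = k} \hat\rho_i^2/\kappa_i$. The nonzero eigenvalues of $-H^{-1}P$ are the roots of $(-z)^{|Z|} = \prod_{k \in Z} P_{k,\pi(k)}/H_{kk}$. Since $|Z| \ge 2$, one of them has positive real part. Fix $\epsilon > 0$ so small that $P + \epsilon\Delta$ is invertible and $-H^{-1}(P + \epsilon\Delta)$ still has such an eigenvalue.

\textit{Step 3: instability.} Split each supply $s_j(\hat\rho)$ in positive amounts over its tight edges, and let $C^0$ be the resulting deliveries. We claim that, for $(u,y)$ near $(\ind, C^0)$,
\begin{equation}
\label{eqn:slide}
\sum_{o(i) = k} \hat\rho_i y_i = F_k(u) \ \text{ for all } k \quad \implies \quad y \in Y(\rho(u)).
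\end{equation}
In the variables $\hat\mu_j r_{ij} = \hat\rho_i v_{ij} r_{ij}$, we need a flow on the tight edges with totals $\hat\rho_i y_i$ at contracts and $\hat\mu_j s_j(\rho(u))$ at types. These totals balance in each cluster. A small correction of the original flow, along a spanning tree of each cluster, attains them and leaves the flow positive. This proves the claim.

For $C$ near $C^0$, put $c_k = \sum_{o(i) = k} \hat\rho_i C_i$. The inverse function theorem gives $u^\star$ near $\ind$ with $F(u^\star) = c$. By \eqref{eqn:slide}, $\rho(u^\star)$ is an equilibrium. Now let $u(\tau)$ solve $H\dot u = c - F(u)$, and set $y_i = C_i - \hat\rho_i \dot u_{o(i)}/\kappa_i$. Then $y$ satisfies the premise of \eqref{eqn:slide}, so $\rho(u(\tau))$ satisfies \eqref{eqn:dyn} while $u$ stays near $u^\star$. For $C$ close enough to $C^0$, the linearization of this differential equation at $u^\star$ has an eigenvalue with positive real part. Hence $u^\star$ is unstable, and so is $\rho(u^\star)$.
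\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
\textit{Part (a).} In the second price case, maximizing \eqref{eqn:Phi} amounts to maximizing $\rho \cdot C - \frac12\sum_j \lambda_j\mu_j^2$ subject to $\mu_j \ge v_{ij}\rho_i$ and $\rho \ge 0$. Rational convex quadratic programs can be solved exactly in polynomial time \cite{ktk}.

In the separable first price case, compute $a$ and $b$ along a spanning forest, apply \eqref{eqn:rescale}, and run the clock. In stage $k$, the supply of a type accepted by $U_k$ is either $\lambda_j q$, or $\lambda_j \max\{q/2, q_l\}$ for a fixed $l < k$. Each nonempty set's shortfall is thus concave in $q$ and initially positive, so it is negative beyond its first zero. Hence $q_k$ is the largest $q \ge q_{k-1}$ at which these supplies can be allocated within $U_k$ without exceeding a quota. As the supplies are maxima of affine functions, this is a linear program. The set $S_k$ is then found by a minimum cut.

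It remains to bound the sizes of the numbers. The linear piece of $\sigma_k(S_k,\cdot)$ just left of $q_k$ gives an equation $\sum_{l \le k} A_{kl} q_l = C(S_k)$ with $A_{kk} > 0$. Each coefficient is a sum of numbers $\lambda_j$ or $\lambda_j/2$. The levels solve this triangular system, so they have polynomial encoding length.

\textit{Membership in PPAD.} Etessami and Yannakakis \cite{ey} show that the following problem is in PPAD: find an exact fixed point of a self-map of a rational box, given by a circuit using rational constants, $+$, $-$, $\max$, $\min$, and multiplication by rational constants. In a linear market $s_j = \lambda_j\max\{\mu_j/2, \nu_j\}$, and $\nu_j$ and $Z_{jk}$ are computed by sorting networks. The bounds $R$ and $R'$ can be chosen with polynomial length. So \eqref{eqn:map} is such a map, and we have seen that its fixed points are equilibria. Part (b) now follows from part (c).

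\textit{Part (c): threshold networks.} In \textsc{Pure-Circuit}, each node is the output of exactly one gate and must be given a value in $\{0, 1, \bot\}$. A NOR gate has two inputs. It must output $1$ if both are $0$, and $0$ if either is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$. Finding such an assignment is PPAD-complete \cite[Thm.~2.1]{pure}.

We convert an instance into a directed graph with thresholds $\theta_w$. Every original node has threshold $1/2$. A NOR gate becomes two arcs, from its inputs to its output. A PURIFY gate with input $u$ and outputs $w_1, w_2$ becomes two paths $u \to w_1' \to w_1$ and $u \to w_2' \to w_2$, with $\theta_{w_1'} = 1/3$ and $\theta_{w_2'} = 2/3$. Each node $w$ has in-degree $n_w \in \{1,2\}$. Suppose that numbers $z_w \in [0,1]$ satisfy
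\begin{equation}
\label{eqn:threshold}
z_w > 0 \implies \sum_{u \to w} z_u \le \theta_w + \tfrac18, \qquad\quad z_w < 1 \implies \sum_{u \to w} z_u \ge \theta_w - \tfrac18.
\end{equation}
Read values in $(0,1)$ as $\bot$. The NOR gates are then satisfied, and the PURIFY gates copy inputs in $\{0,1\}$. Moreover, $z_u \ge 1/2$ forces $z_{w_1} = 1$, and $z_u \le 1/2$ forces $z_{w_2} = 0$. It therefore suffices to solve \eqref{eqn:threshold}.

\textit{The market.} Let $h = \delta/2$ and $\epsilon = c\delta$, for a small rational constant $c$. For each node $w$, DSP $1$ holds a contract $w$, and DSP $2$ holds contracts $w^\circ$, $w^-$ and $w^+$. The quotas are
\[
C_w = \tfrac12 + 100 + 20(n_w + h\theta_w), \qquad C_{w^\circ} = \tfrac12, \qquad C_{w^-} = \frac1\epsilon, \qquad C_{w^+} = \frac{1+h}{\epsilon}.
\]
In particular $120 < C_w < 143$. The types are listed below, with weight $1$ unless stated otherwise.
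\begin{center}
\begin{tabular}{lll}
\toprule
Type & Accepted by & Slope \\
\midrule
copy type of $w$ & $w$ and $w^\circ$ & $1$ \\
low type of $w$ & $w$ and $w^-$ & $100$ \\
high type of $w$ & $w$ and $w^+$ & $100$ \\
private type of $w^-$ & $w^-$ & $2/\epsilon$ \\
private type of $w^+$ & $w^+$ & $2/\epsilon$ \\
arc $u \to w$ & $u^\circ$, and $w$ with weight $1 + \delta$ & $20/(1+\delta)$ \\
\bottomrule
\end{tabular}
\end{center}
Consider any $\epsilon$-equilibrium. The constants hidden in $O(\cdot)$ below are absolute. We use repeatedly that the top bid on type $j$ lies between $\nu_j$ and $\mu_j$.

First, $w^\pm$ receives $\rho_{w^\pm}/\epsilon$ from its private type and at most $100\rho_{w^\pm}$ from its other type. Hence $\rho_{w^-} = 1 + O(\epsilon)$ and $\rho_{w^+} = 1 + h + O(\epsilon)$. For small $c$ this gives $\rho_{w^-} < \rho_{w^+}$.

Second, $\rho_{w^-} \le \rho_w \le \rho_{w^+}$. Above this range, $w$ would take all of its low and high types and receive at least $200 - O(\epsilon)$. Below it, $w$ would take none of them and receive at most $(1 + 40(1+\delta))\rho_w \le 51 + O(\epsilon)$. Neither is compatible with its quota. We may thus define
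\[
z_w = \frac{\rho_w - \rho_{w^-}}{\rho_{w^+} - \rho_{w^-}} \in [0,1], \qquad \text{so that} \quad \rho_w = 1 + hz_w + O(\epsilon).
\]

Third, $\rho_{u^\circ} = \rho_u$. If $\rho_{u^\circ}$ were larger, $u^\circ$ would take all of its copy type and receive at least $1 - O(\epsilon)$, which is too much. So for every arc $u \to w$,
\[
\rho_{u^\circ} \le \rho_u \le 1 + h + O(\epsilon) < (1+\delta)\rho_w.
\]
Thus $u^\circ$ loses all arc types. It must be served by its copy type, which requires $\rho_{u^\circ} = \rho_u$.

The top bid on the arc $u \to w$ is now $\max\{(1+\delta)\rho_w/2, \rho_u\} = \rho_u$, so this arc delivers $20\rho_u$ to $w$. The copy type delivers $\rho_w - \frac12 + O(\epsilon)$ to $w$. Let $e_w$ be the amount that $w$ receives from its low and high types. Since $y_w = C_w + O(\epsilon)$, we obtain
\[
z_w + 20\Bigl(\sum_{u \to w} z_u - \theta_w\Bigr) = \frac{100 - e_w}{h} + O(c).
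\]
The top bid on the low type is $\rho_{w^-}$, so its supply is $100 + O(\epsilon)$. If $z_w > 0$, then $w$ takes all of this supply, and so $\sum_{u \to w} z_u - \theta_w \le O(c)$. If $z_w < 1$, then $w$ takes none of the high type, and so $\sum_{u \to w} z_u - \theta_w \ge -\frac{1}{20} - O(c)$. For a small enough absolute constant $c$, these inequalities give \eqref{eqn:threshold}.
\end{proof}

\subsection{Additional Proofs}

\begin{proof}[Proof of Lemma \ref{lem:beta}]
Let $\phi(x) = (\mu - x)W(x)$. It vanishes at $0$ and $\mu$, is positive between them, and is strictly decreasing on $[\mu,\infty)$. For $a > 0$ and $x > 0$, the difference $\phi(x) - a$ has the sign of the strictly concave function $\mu - x - a/W(x)$. Hence $\phi$ is strictly quasi-concave on $(0,\mu)$. It therefore increases strictly up to a unique maximizer $\beta$ and decreases strictly afterwards, which gives the first price claim. The second price claim follows from
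\[
\mu W(x) - f^{2nd}(x,m) = (\mu - m)W(m) + \int_m^x (\mu - u) \d W(u).
\]

Berge's maximum theorem shows that $\beta$ is continuous. For $\mu > 0$ we have $\beta > 0$, and the first order condition reads $\mu = \beta + W(\beta)/W'(\beta)$. So $\beta$ is injective in $\mu$, and as $\beta(0) = 0$ it is strictly increasing. Finally, if $\beta(\mu,t) \le x$, then $\mu W(x,t) \ge (\mu - x - 1)W(x+1,t)$. This bounds $\mu$ by a continuous function of $t \in I_j$, which proves uniform divergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Consider two equilibria $(\rho,r)$ and $(\rho',r')$ for the same weights and quotas, but possibly different auctions and owners. Write $\mu, s$ and $\mu', s'$ for their top values and supplies. We claim that
\begin{equation}
\label{eqn:claim}
\text{if } \ \mu_j' > \mu_j \implies s_j' > s_j \ \text{ for every } j, \quad \text{then } \rho' \le \rho.
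\end{equation}
Suppose instead that $\theta = \max_i \rho_i'/\rho_i > 1$. Let $S = \{i : \rho_i' = \theta\rho_i\}$ and $J = \{j : \mu_j' = \theta\mu_j\}$, and note that $\mu' \le \theta\mu$. If $i \in S$ and $r_{ij} > 0$, then $\mu_j' \ge v_{ij}\rho_i' = \theta\mu_j$, so $j \in J$. In particular $J$ is nonempty. If $j \in J$ and $r_{ij}' > 0$, then $v_{ij}\rho_i' = \theta\mu_j \ge \theta v_{ij}\rho_i$, so $i \in S$ and $v_{ij}\rho_i = \mu_j$. We reach the contradiction
\[
\sum_{i \in S} \rho_i C_i \le \sum_{j \in J} \mu_j s_j < \sum_{j \in J} \mu_j s_j' \le \sum_{i \in S} \rho_i C_i.
\]

(a) The top bid is $\mu_j$ in a second price auction, whoever the owners are. It is $\beta_j(\mu_j,t)$ in a first price auction with one DSP. Both are strictly increasing in $\mu_j$, so \eqref{eqn:claim} gives uniqueness.

(b) With any owners, the first price top bid lies between $\beta_j(\mu_j,t)$ and $\mu_j$. Apply \eqref{eqn:claim} to the ordered pairs $(\rho, \rho^{2nd})$ and $(\rho^{1st}, \rho)$.

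(c) Wherever DSP $d$ wins in the first price equilibrium, its bid is at least every rival's value. By (b), it is then at least every rival's bid in the second price equilibrium. Its first price plan is therefore feasible against those bids. Since $f^{2nd}(x,m) \le xW(x)$, this plan costs no more there, and neither does the optimal one.

(d) Two contracts with the same weights have equal pseudo-bids, since otherwise the lower one receives nothing. Hence $\nu_j = \mu_j$ for every $j$, and the two cases of \eqref{eqn:price} agree. Every first price equilibrium is thus a second price equilibrium, and (a) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:aggregate}]
Let $p_j$ and $\mu_j$ be the top bids and values in a first price equilibrium, and let $p_j^\star$ be the optimal bids of a single DSP. Since that DSP also meets the quotas,
\[
\sum_j \lambda_j\mu_j p_j = \rho \cdot C \le \sum_j \lambda_j\mu_j p_j^\star.
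\]
As $p_j \le \mu_j \le 2p_j$, we have
\[
(p_j^\star)^2 + \tfrac43\mu_j(p_j - p_j^\star) - \tfrac89 p_j^2 = \bigl(p_j^\star - \tfrac23\mu_j\bigr)^2 + \tfrac49(\mu_j - p_j)(2p_j - \mu_j) \ge 0.
\]
Multiplying by $\lambda_j$ and summing gives $\sum_j \lambda_j p_j^2 \le \frac98 \sum_j \lambda_j (p_j^\star)^2$.

For equality, take unit weights and $\lambda = (2,1)$. One DSP needs $3/2$ items of either type, and another needs $1/2$ of type $2$. Then $\rho = (1,1)$ is an equilibrium, with top bids $(1/2, 1)$ and total cost $3/2$. A single DSP bids $2/3$ on both types and pays $4/3$.

In the second price case $\mu_j$ does not depend on the owners. Spending on type $j$ is $\lambda_j\mu_j^2/2$ for a single DSP, and at most $\lambda_j\mu_j^2$ in any equilibrium. The upper bound is attained when two DSPs share a single type.
\end{proof}

\end{document}
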